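\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\hp}{\widehat{\partial}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}}
\newenvironment{pf}{\noindent\textbf{Proof. }}{\hfill$\square$\par\bigskip}
\begin{document}

\begin{center}
\textbf{RIGIDITY OF SUBDIFFERENTIABLE SET-VALUED MAPS\\ AND SOME APPLICATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We determine the continuous set-valued maps
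which have, at every point, a Fr\'{e}chet subgradient of the kind introduced by
Durea and Strugariu for set optimization. Up to closure and addition of the
ordering cone, such a map is the sum of a vector function and a fixed set. If
the output space is finite dimensional, this holds for arbitrary nonempty
values. If it is a Banach space, the statement holds for all maps with
cone-bounded values if and only if the cone is normal. No convexity or
separability is needed. The proof rests on a sharp mean value inequality for the
Hausdorff distance modulo translations and on a conic cancellation law. As
applications, we obtain an integration theorem, and we show that for convex or
smoothly parametrized maps the same conclusion follows from nonemptiness of the
limiting subdifferential.}

\section{Introduction and notation}

Durea and Strugariu \cite{DS} introduced a Fr\'{e}chet subdifferential $\hp F$
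and an upper subdifferential $\hp^{+}F$ for a set-valued map $F$ whose output
space is ordered by a cone $K$. Their elements are linear operators, and they
are attached to the whole set $F(z)$, as the set approach to optimization
requires. Calculus rules and a limiting version were developed by Durea and
Florea in \cite{DF2}. In \cite[Proposition 3.10]{DF}, the same authors used a
conic version of R\aa dstr\"{o}m's cancellation law \cite{Rad} to show that,
under compactness and convexity assumptions, $\hp F$ does not change when a
fixed set is added to $F$. Thus a subdifferentiable vector function $f$ produces
subdifferentiable set-valued maps $f(\cdot)+A$. The interval-valued and
box-valued examples in \cite[Remark 3.18]{DF} also have this form once $K$ is
added to their values. The question we ask is whether there are any others:
\emph{can the values of a continuous, everywhere subdifferentiable map change
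their shape?}

We show that in finite dimensions they cannot (Theorem \ref{thm_fin}), and that
for cone-bounded values in a Banach space they cannot exactly when $K$ is normal
(Theorem \ref{thm_main}). We know of no earlier description of the
subdifferentiable maps. The closest results are the scalarization rule and the
formula for convex maps in \cite[Propositions 3.1 and 3.5]{DF2}, which describe
the subgradients at one given point. The situation is very different from the
one for graphical derivatives, where Daniilidis and Quincampoix \cite{DQ}
obtained Rademacher theorems for classes of maps whose values do deform. Our
results do not concern the subdifferentials built from coderivatives \cite{MN}
or from one dual direction at a time \cite{HS}.

A subgradient is a linear outer prederivative (see \cite{Iof}, \cite{Pan}), so
it gives only one of the two inclusions required of differentials such as that
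of De Blasi \cite{DB}. Moreover, linear scalarization sees only convex hulls,
and no integrable selection of subgradients is given. In Section 2 we deal with
this by following an almost equally spaced chain of points, first forwards and
then backwards. The two passages produce opposite inclusions, and the two
translation vectors differ by a sum which almost telescopes. Equal steps are
used in this way in elementary proofs that a convex function is determined by
its subdifferential (see \cite{Koc}); the covering argument that we combine with
them comes from the classical theory of derivates \cite{Saks}. The outcome is a
mean value inequality valid in every normed space (Theorem \ref{thm_mv}). To
recover the function $f$ we use cancellation, in the general form recently given
by Durea and Stamate \cite{DSt}.

Section 3 contains a converse of \cite[Proposition 3.10]{DF} and a version of
the main theorem without continuity. We then prove that for convex maps, for
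Lipschitz semialgebraic maps and for compact families of smooth functions, a
dense set of points of subdifferentiability is enough. This carries the
conclusion over to the limiting subdifferential. We close with a consequence for
sharp minima.

\bigskip

Throughout, $X$ and $Z$ are real normed spaces, $\Omega\subset Z$ is nonempty,
open and connected, and $K\subset X$ is a closed convex pointed cone with
positive dual cone $K^{+}$. The case $K=\{0\}$ is allowed. We write
$B(z,\varepsilon)$ for open balls, $D_{X}$ and $S_{X}$ for the closed unit ball
and the unit sphere, $B(Z,X)$ for the space of bounded linear operators, and
$\Leb$ for Lebesgue measure on $\R$. The cone $K$ is normal if there is
$\alpha>0$ such that $\|x\|\leq\alpha\|y\|$ whenever $x\in K$ and $y-x\in K$. A
set $A\subset X$ is $K$-bounded if $A\subset\alpha D_{X}+K$ for some $\alpha>0$.
Following \cite{DSt}, it is dually $K$-bounded if every $x^{\ast}\in K^{+}$ is
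bounded below on $A$. The latter class contains the $K$-bounded sets and, by
\cite[Lemma 2.5]{DF}, the weakly $K$-compact sets considered in that paper.

For nonempty $A,B\subset X$, let $e(A,B)=\sup_{a\in A}d(a,B)$ be the excess, and
put
\[
e^{-}(A,B)=e(A,B),\qquad e^{+}(A,B)=e(B,A),\qquad h=\max\{e^{-},e^{+}\}.
\]
These three functions take values in $[0,\infty]$ and satisfy the triangle
inequality. They are unaffected by closures and by a common translation of both
sets, and $h(A+x,A)\leq\|x\|$.

All maps $F:\Omega\rightrightarrows X$ have nonempty values, and we set
\[
G(z)=G_{F}(z)=\cl\left(F(z)+K\right).
\]
We call $F$ $h$-continuous, or $h$-Lipschitz, if $G$ has that property with
respect to $h$. The $K$-Lipschitz maps of \cite{DF} are locally $h$-Lipschitz.
Writing $\hp^{-}F=\hp F$, the two subdifferentials of \cite{DS} are
\[
\hp^{\pm}F(z)=\left\{T\in B(Z,X)\ \Big|\ \lim_{z'\to z}
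\frac{e^{\pm}\left(G(z'),G(z)+T(z'-z)\right)}{\|z'-z\|}=0\right\}.
\]
A function $f$ is identified with the map $z\mapsto\{f(z)\}$. Finally,
\[
S(F)=\{z\in\Omega\mid\hp F(z)\cup\hp^{+}F(z)\neq\emptyset\}.
\]

\section{Rigidity of subdifferentiable maps}

We first name the property we want to establish.

\begin{df}
The map $F$ is rigid on $U\subset\Omega$ if there are $f:U\to X$ and
$A\subset X$ such that $G(z)=f(z)+A$ for all $z\in U$. It is rigid if this holds
for $U=\Omega$.
\end{df}

To measure changes of shape, define for $\rho\in(0,\infty]$
\[
\sigma_{\rho}(A,B)=\inf_{\|x\|<\rho}h(A,B+x),\qquad\sigma=\sigma_{\infty}.
\]
Each $\sigma_{\rho}$ is symmetric and at most $h$, and $\sigma$ satisfies the
triangle inequality. Finite values of $\rho$ are needed only for Theorem
\ref{thm_fin}. To measure the failure of subdifferentiability, define
\[
\delta_{F}^{\pm}(z)=\inf_{T\in B(Z,X)}\limsup_{z'\to z}
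\frac{e^{\pm}\left(G(z'),G(z)+T(z'-z)\right)}{\|z'-z\|},\qquad
\delta_{F}=\min\{\delta_{F}^{-},\delta_{F}^{+}\}.
\]
Then $\delta_{F}=0$ on $S(F)$. If $F$ is locally $h$-Lipschitz, the choice $T=0$
shows that $\delta_{F}$ is finite everywhere.

The first lemma turns one-sided estimates into a two-sided one.

\begin{lm}
\label{lm_chain}Fix a sign and $r,k\geq0$. Let $z_{0},\dots,z_{n}\in\Omega$ and
$T_{0},\dots,T_{n}\in B(Z,X)$ satisfy $\|T_{i}\|\leq k$ and
\[
e^{\pm}\left(G(z_{j}),G(z_{i})+T_{i}(z_{j}-z_{i})\right)\leq r\|z_{j}-z_{i}\|
\quad\text{whenever }|i-j|=1.
\]
Put $w_{i}=z_{i}-z_{i-1}$ and $\ell=\sum_{i=1}^{n}\|w_{i}\|$. Then there is
$x\in X$ with $\|x\|\leq k\ell$ such that, for every $w\in Z$,
\[
h\left(G(z_{n}),G(z_{0})+x\right)\leq r\ell+2k\Big(\|w\|+\sum_{i=1}^{n}\|w_{i}-w\|\Big).
\]
\end{lm}

\begin{pf}
Let $x=\sum_{i=1}^{n}T_{i-1}w_{i}$ and $y=\sum_{i=1}^{n}T_{i}w_{i}$, so that
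$\|x\|\leq k\ell$. By hypothesis, both
\[
e^{\pm}\left(G(z_{i}),G(z_{i-1})+T_{i-1}w_{i}\right)\quad\text{and}\quad
e^{\pm}\left(G(z_{i-1})+T_{i}w_{i},G(z_{i})\right)
\]
are at most $r\|w_{i}\|$. Translation invariance and the triangle inequality
give
\[
e^{\pm}\left(G(z_{n}),G(z_{0})+x\right)\leq r\ell,\qquad
e^{\pm}\left(G(z_{0})+y,G(z_{n})\right)\leq r\ell.
\]
Hence $h(G(z_{n}),G(z_{0})+x)\leq r\ell+\|y-x\|$. The identity
\[
y-x=(T_{n}-T_{0})w+\sum_{i=1}^{n}(T_{i}-T_{i-1})(w_{i}-w)
\]
completes the proof.
\end{pf}

We look for such chains in the following countable family of sets. For rational
$r>0$ and integer $k\geq1$, let $E^{\pm}(r,k)$ consist of the points
$z\in\Omega$ for which some $T\in B(Z,X)$ with $\|T\|\leq k$ satisfies
\[
e^{\pm}\left(G(z'),G(z)+T(z'-z)\right)\leq r\|z'-z\|,\quad
\forall z'\in\Omega\cap B(z,1/k).
\]
Let $C^{\pm}(r,k)$ be the closure of $E^{\pm}(r,k)$ in $\Omega$. If
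$\delta_{F}(z)<r$, then $z\in E^{\pm}(r,k)$ for some sign and some $k$. Using
the defining inequality at both points, we get
\begin{equation}
h\left(G(z),G(z')\right)\leq(r+k)\|z-z'\|\quad\text{if }\|z-z'\|<1/k
\label{eq_lip}
\end{equation}
for $z,z'\in E^{\pm}(r,k)$. When $F$ is $h$-continuous, (\ref{eq_lip}) extends
to $z,z'\in C^{\pm}(r,k)$.

\begin{lm}
\label{lm_dens}Suppose that $F$ is $h$-continuous, $C=C^{\pm}(r,k)$, and
$z\in C$ satisfies
\begin{equation}
d(z',C)=o(\|z'-z\|)\quad\text{as }z'\to z. \label{eq_por}
\end{equation}
Then, for every $\rho\in(0,\infty]$,
\[
\limsup_{z'\to z,\ z'\in C}\frac{\sigma_{\rho}\left(G(z'),G(z)\right)}{\|z'-z\|}\leq r.
\]
\end{lm}

\begin{pf}
Fix $n\geq1$. For $z'\in C\setminus\{z\}$ put $\tau=\|z'-z\|$ and $w=(z'-z)/n$.
Choose $z_{0},\dots,z_{n}\in E^{\pm}(r,k)$ with
\[
\|z_{i}-(z+iw)\|\leq d(z+iw,C)+\tau^{2}=o(\tau).
\]
For small $\tau$, Lemma \ref{lm_chain} applies to these points, with
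$\ell=\tau+o(\tau)$, $\sum\|w_{i}-w\|=o(\tau)$ and $k\ell<\rho$. By
(\ref{eq_lip}), both $h(G(z),G(z_{0}))$ and $h(G(z'),G(z_{n}))$ are $o(\tau)$.
Therefore
\[
\sigma_{\rho}\left(G(z'),G(z)\right)\leq\left(r+\frac{2k}{n}\right)\tau+o(\tau).
\]
Divide by $\tau$, let $\tau\to0$, and then let $n\to\infty$.
\end{pf}

For $Z=\R$, condition (\ref{eq_por}) holds at every Lebesgue density point of
$C$, hence almost everywhere on $C$. This leads to the mean value inequality.

\begin{thm}
\label{thm_mv}Suppose that $Z=\R$, $[a,b]\subset\Omega$, $F$ is $h$-continuous,
and $\delta_{F}$ is finite at all but countably many points of $[a,b]$. If $g$
is integrable and $\delta_{F}\leq g$ almost everywhere on $[a,b]$, then
\[
\sigma\left(G(a),G(b)\right)\leq\int_{a}^{b}g(t)\,dt.
\]
More generally, $|u(b)-u(a)|\leq\int_{a}^{b}g(t)\,dt$ for every $u:[a,b]\to\R$
such that, for some $\rho\in(0,\infty]$ and all $s,t$,
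\begin{equation}
|u(s)-u(t)|\leq\sigma_{\rho}\left(G(s),G(t)\right). \label{eq_u}
\end{equation}
\end{thm}

\begin{pf}
By continuity and compactness, $u(t)=\sigma(G(a),G(t))$ is finite on $[a,b]$,
and it satisfies (\ref{eq_u}). So it suffices to prove the second assertion.

Let $u$ satisfy (\ref{eq_u}); in particular, $u$ is continuous. Enumerate the
sets $C^{\pm}(r,k)\cap\lbrack a,b]$ as $C_{1},C_{2},\dots$, and let $r_{j}$ be
the value of $r$ belonging to $C_{j}$. Since $u$ is bounded, (\ref{eq_lip})
shows that it is Lipschitz on $C_{j}$. Extend $u|_{C_{j}}$ to a Lipschitz
function $u_{j}$ on $\R$. Lemma \ref{lm_dens} gives $|u_{j}'|\leq r_{j}$ almost
everywhere on $C_{j}$. Consequently, for every measurable $P\subset C_{j}$,
\begin{equation}
\Leb(u(P))=\Leb(u_{j}(P))\leq\int_{P}|u_{j}'(t)|\,dt\leq r_{j}\Leb(P).
\label{eq_im}
\end{equation}
The sets $C_{j}$ cover $[a,b]$ up to a countable set. Thus (\ref{eq_im}) implies
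that $u$ maps null sets to null sets.

Take $\varepsilon>0$. The measurable sets
$Q_{j}=\{t\in C_{j}\mid r_{j}<g(t)+\varepsilon\}$ cover almost all of $[a,b]$:
if $\delta_{F}(t)\leq g(t)<\infty$, use a rational
$r\in(g(t),g(t)+\varepsilon)$. Put $P_{j}=Q_{j}\setminus\bigcup_{i<j}Q_{i}$.
Since $u([a,b])$ is an interval,
\[
|u(b)-u(a)|\leq\sum_{j}\Leb(u(P_{j}))\leq\sum_{j}r_{j}\Leb(P_{j})
\leq\int_{a}^{b}(g(t)+\varepsilon)\,dt.
\]
It remains to let $\varepsilon\to0$.
\end{pf}

We shall work under either of the following hypotheses:

\smallskip
(H1) $F$ is $h$-continuous and $\Omega\setminus S(F)$ is at most countable;

(H2) $Z$ is finite dimensional, $F$ is locally $h$-Lipschitz, and
$\Omega\setminus S(F)$ is a Lebesgue null set.

\begin{cor}
\label{cor_shape}Assume (H1) or (H2). Then every real function $u$ satisfying
(\ref{eq_u}) on an open ball $U\subset\Omega$ is constant. In particular,
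\[
\sigma\left(G(z),G(z')\right)=0,\quad\forall z,z'\in\Omega.
\]
\end{cor}

\begin{pf}
Fix $w\neq0$. For $z\in U\cap(U-w)$ consider $F_{1}(t)=F(z+tw)$ near $[0,1]$,
and note that $\delta_{F_{1}}(t)=0$ whenever $z+tw\in S(F)$. Theorem
\ref{thm_mv} applies to $F_{1}$ with $g=0$ for every such $z$ under (H1), and
for almost every such $z$ under (H2), by Fubini's theorem. Hence $u(z+w)=u(z)$
for these $z$, and by continuity for all $z\in U\cap(U-w)$. For the last
assertion, take $u=\sigma(G(z_{0}),G(\cdot))$ with $z_{0}\in U$ and use the
connectedness of $\Omega$.
\end{pf}

We now have to decide whether the infimum defining $\sigma$ is attained. We use
the following cancellation law, which is \cite[Proposition 3.1]{DSt} and extends
\cite[Proposition 2.2]{DF}: if $A,B,C\subset X$ are nonempty and $C$ is dually
$K$-bounded, then
\begin{equation}
A+C\subset\cl(C+B+K)\quad\Longrightarrow\quad A\subset\cl\operatorname{conv}(B+K).
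\label{eq_canc}
\end{equation}
Since $K$ is closed, convex and pointed, the formula
\[
\|x\|_{K}=\max\{d(x,K),d(-x,K)\}
\]
defines a norm on $X$, and $\|x\|_{K}\leq\|x\|$. Item (ii) below is a standard
description of normality; we include its short proof.

\begin{lm}
\label{lm_orbit}Let $A=\cl(A+K)$ be nonempty and dually $K$-bounded.

(i) For all $x\in X$, $e^{\pm}(A,A+x)=d(\pm x,K)$ and $h(A,A+x)=\|x\|_{K}$.

(ii) The norms $\|\cdot\|_{K}$ and $\|\cdot\|$ are equivalent if and only if $K$
is normal.

(iii) If $X$ is a Banach space and $K$ is normal, then every nonempty closed set
$B$ with $\sigma(B,A)=0$ is a translate of $A$.
\end{lm}

\begin{pf}
(i) For $c\in K$ we have $A+c\subset A$, so $e(A+x,A)\leq\|x-c\|$. Conversely,
if $e(A+x,A)<\beta$, then $x+A\subset A+\beta D_{X}+K$, and (\ref{eq_canc})
gives $d(x,K)\leq\beta$. Thus $e(A+x,A)=d(x,K)$, and the stated formulas follow
by translation.

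(ii) Let $K$ be normal with constant $\alpha$, and let $\|x\|_{K}<1$. There are
$c,c'\in K$ with $\|x-c\|<1$ and $\|x+c'\|<1$. Then
$\|c\|\leq\alpha\|c+c'\|\leq2\alpha$, so $\|x\|\leq2\alpha+1$. Conversely, if
$x\in K$ and $y-x\in K$, then $\|x\|_{K}=d(-x,K)\leq\|y\|$. So equivalence of
the norms implies normality.

(iii) Choose $(x_{n})$ with $h(B,A+x_{n})\to0$. By (i) and (ii), $(x_{n})$ is a
Cauchy sequence. Its limit $x$ satisfies $h(B,A+x)=0$, that is, $B=A+x$.
\end{pf}

We can now state the main result.

\begin{thm}
\label{thm_main}Let $X$ be a Banach space. The following assertions are
equivalent:

(i) $K$ is normal;

(ii) for all $Z$ and $\Omega$, every $F:\Omega\rightrightarrows X$ with dually
$K$-bounded values which satisfies (H1) or (H2) is rigid;

(iii) every $h$-Lipschitz $F:\R\rightrightarrows X$ with closed, convex,
$K$-bounded values such that $\hp F(t)\cap\hp^{+}F(t)\neq\emptyset$ for all $t$
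is rigid.

In this case, for $F$ as in (ii), the function $f$ in the representation $G=f+A$
is continuous and unique up to an additive constant, and
$\hp^{\pm}F=\hp^{\pm}f$ on $\Omega$.
\end{thm}

\begin{pf}
Assume (i), and let $F$ be as in (ii). Fix $z_{0}\in\Omega$ and put
$A=G(z_{0})$. Corollary \ref{cor_shape} and Lemma \ref{lm_orbit}(iii) give
$G=f+A$ for some $f$. By Lemma \ref{lm_orbit}(i), the vector $f(z)$ is
determined by $G(z)$ and $A$, and $\|f(z)-f(z')\|_{K}=h(G(z),G(z'))$. This
proves uniqueness and continuity. Moreover,
\[
e^{\pm}\left(G(z'),G(z)+T(z'-z)\right)=d\left(\pm\left[f(z)+T(z'-z)-f(z')\right],K\right).
\]
The same formula holds with $K$ in place of $A$, whence
$\hp^{\pm}F=\hp^{\pm}f$.

Clearly (ii) implies (iii). Suppose now that $K$ is not normal. By Lemma
\ref{lm_orbit}(ii) and the open mapping theorem, $\|\cdot\|_{K}$ is not
complete. So there is a sequence $(x_{n})_{n\geq0}$ which has no limit for
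$\|\cdot\|_{K}$ and satisfies $\|x_{n+1}-x_{n}\|_{K}\leq4^{-n}$. Let
$\theta(s)=3s^{2}-2s^{3}$. Define $f(t)=x_{0}$ for $t\geq1$, and
\[
f(t)=x_{n+1}+\theta(2^{n+1}t-1)(x_{n}-x_{n+1}),\quad t\in\lbrack2^{-n-1},2^{-n}].
\]
Then $f$ is of class $C^{1}$ on $(0,\infty)$ for the original norm, and
$\|f'(t)\|_{K}\leq\min\{3,6t\}$. By Lemma \ref{lm_orbit}(i),
\[
h\left(f(s)+K,f(t)+K\right)\leq3\min\{|s-t|,|s^{2}-t^{2}|\},\quad\forall s,t>0.
\]
The nonempty closed subsets of a Banach space are complete for $h$. Hence
$f(t)+K$ converges as $t\downarrow0$ to a nonempty closed set $A_{0}$, and
$h(f(t)+K,A_{0})\leq3t^{2}$. This limit is convex and $K$-bounded, and
$A_{0}+K=A_{0}$.

Put $F(t)=f(t)+K$ for $t>0$ and $F(t)=A_{0}$ for $t\leq0$. This map is
$h$-Lipschitz. Both of its subdifferentials contain $f'(t)$ if $t>0$, and $0$ if
$t\leq0$. If $F$ were rigid, then $A_{0}=x+K$ for some $x$, and
$\|x_{n}-x\|_{K}=h(x_{n}+K,A_{0})\to0$, contrary to the choice of $(x_{n})$.
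Thus (iii) fails.
\end{pf}

\begin{rmk}
\label{rmk_bdd}The boundedness assumption cannot be omitted, even in a Hilbert
space. The closed convex pointed cone
$\{x\in\ell^{2}\mid|x_{2n}|\leq nx_{2n-1},\ \forall n\geq1\}$ is not normal.
Construct $F$ from it as above, and then order $\ell^{2}$ by the normal cone
$\{0\}$. The map $G$ is unchanged, so $F$ is still subdifferentiable everywhere
and not rigid.
\end{rmk}

In finite dimensions, on the other hand, no condition on the values is needed.
Cancellation is no longer available, and we replace it by a local argument.

\begin{thm}
\label{thm_fin}Suppose that $X$ is finite dimensional. Then every
$F:\Omega\rightrightarrows X$ satisfying (H1) or (H2) is rigid.
\end{thm}

\begin{pf}
By Corollary \ref{cor_shape}, the function $p(x)=h(G(z)+x,G(z))$ does not depend
on $z$. It is even, subadditive and $1$-Lipschitz, so its zero set $\Gamma$ is a
closed subgroup of $X$. Let $X_{0}$ be the largest linear subspace contained in
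$\Gamma$. Then $G(z)+X_{0}=G(z)$ for all $z$, and we may assume $X_{0}\neq X$.
By the structure of closed subgroups of a finite dimensional space,
$\Gamma/X_{0}$ is discrete. Hence, writing $q(x)=d(x,X_{0})$, there is $\rho>0$
such that
\[
m:=\min\{p(x)\mid\rho\leq q(x)\leq2\rho\}>0.
\]
This minimum and the next one are attained by compactness in $X/X_{0}$.

Fix $z_{0}\in\Omega$ and an open ball $U\subset\Omega$ around it on which
$h(G(z),G(z_{0}))<m/2$. For $z\in U$ let
\[
u(z)=\min\{h(G(z),G(z_{0})+x)\mid q(x)\leq2\rho\},
\]
and let $x_{z}$ be a minimizer. Since $p(x_{z})\leq u(z)+h(G(z),G(z_{0}))<m$, we
have $q(x_{z})<\rho$. So, for $z'\in U$ and $\|x\|<\rho$, the vector $x_{z}+x$
is admissible in the definition of $u(z')$, and
\[
u(z')\leq h\left(G(z'),G(z_{0})+x_{z}+x\right)\leq h\left(G(z'),G(z)+x\right)+u(z).
\]
Therefore $u$ satisfies (\ref{eq_u}). By Corollary \ref{cor_shape},
$u=u(z_{0})=0$ on $U$, which means that $G(z)=G(z_{0})+x_{z}$. Since $\Omega$ is
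connected, all values of $G$ are translates of one another.
\end{pf}

The next result shows that, in finite dimensions, $\delta_{F}$ is exactly the
speed at which the shape changes. In particular, Theorem \ref{thm_mv} is sharp.

\begin{pr}
Suppose that $Z=\R$, $X$ is finite dimensional, and $F$ is $h$-Lipschitz with
dually $K$-bounded values. Then, for almost all $t\in\Omega$,
\[
\delta_{F}^{-}(t)=\delta_{F}^{+}(t)=\lim_{s\to t}\frac{\sigma\left(G(s),G(t)\right)}{|s-t|},
\]
and each of $\hp F(t)$, $\hp^{+}F(t)$ is nonempty if and only if this number is
zero.
\end{pr}

\begin{pf}
Let $L$ be a Lipschitz constant. The curve $G$ is Lipschitz for the pseudometric
$\sigma$. By \cite[Theorem 1.1.2]{AGS}, the limit $m(t)\leq L$ in the statement
exists almost everywhere, and $\sigma(G(s),G(t))\leq\int_{s}^{t}m$ for $s<t$.
Lemma \ref{lm_dens} gives $m\leq r$ almost everywhere on each $C^{\pm}(r,k)$.
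Hence $m\leq\delta_{F}$ almost everywhere.

For the converse, divide $[a,b]\subset\Omega$ into $2^{n}$ equal parts by points
$t_{i}$, and choose $x_{i}\in X$ with
\[
h\left(G(t_{i}),G(t_{i-1})+x_{i}\right)\leq\int_{t_{i-1}}^{t_{i}}\left(m+\frac{1}{n}\right).
\]
Lemma \ref{lm_orbit}(i) yields $\|x_{i}\|_{K}\leq(2L+1)(t_{i}-t_{i-1})$. All
norms on $X$ being equivalent, the piecewise affine functions $f_{n}$ with
$f_{n}(a)=0$ and $f_{n}(t_{i})=x_{1}+\dots+x_{i}$ have a common Lipschitz
constant. A subsequence converges uniformly to a Lipschitz function $f$. Adding
the above inequalities and passing to the limit, we get
\[
h\left(G(t),G(s)+f(t)-f(s)\right)\leq\int_{s}^{t}m,
\]
first for division points $s<t$, and then for all $s<t$ in $[a,b]$. If $t$ is a
Lebesgue point of $m$ at which $f$ is differentiable, it follows that
\[
h\left(G(s),G(t)+(s-t)f'(t)\right)\leq m(t)|s-t|+o(|s-t|).
\]
So $\delta_{F}^{\pm}(t)\leq m(t)$, and $f'(t)$ belongs to both subdifferentials
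when $m(t)=0$.
\end{pf}

One family of maps shows that the exceptional sets in (H1) and (H2) cannot be
enlarged on the real line.

\begin{examp}
\label{ex_ball}Let $X=\R^{2}$ be Euclidean, $K=\R_{+}^{2}$, and
$F(t)=r(t)D_{X}$, where $r$ is a positive function on an interval. Comparing
support functions, we find
\[
e\left(G(s),G(t)+x\right)=\max_{v\in K\cap S_{X}}\left(r(s)-r(t)+\langle v,x\rangle\right)_{+}.
\]
Hence $\sigma(G(s),G(t))=c|r(s)-r(t)|$, where
$c=\min_{x}\max_{v\in K\cap S_{X}}|1+\langle v,x\rangle|$. This constant is
positive because a quarter circle does not lie on a line. Thus $F$ is rigid only
if $r$ is constant, and $\delta_{F}^{\pm}(t)=c|r'(t)|$ wherever $r'(t)$ exists.
For instance, $F(t)=tD_{X}$, $t>0$, has a convex graph and $S(F)=\emptyset$.

(a) Every uncountable Borel subset of $\R$ contains a compact set $P$ carrying a
nonatomic probability measure $\mu$. For $r(t)=1+\mu((-\infty,t])$, the map $F$
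is $h$-continuous, subdifferentiable outside $P$, and not rigid.

(b) Every measurable subset of $\R$ of positive measure contains a compact
nowhere dense set $P$ with $\Leb(P)>0$. For $r(t)=1+\Leb(P\cap(-\infty,t])$, the
map $F$ is $h$-Lipschitz and not rigid, although $0\in\hp F(t)$ on the dense
open set $\R\setminus P$.

(c) If $r=2$ on $(-\infty,0]$ and $r=1$ on $(0,\infty)$, then $0\in\hp F(t)$ for
all $t$. So continuity cannot be dropped.
\end{examp}

\section{Some applications}

In this section $X$ is a Banach space, $K$ is normal, and all set-valued maps
have dually $K$-bounded values. We begin with a converse of
\cite[Proposition 3.10]{DF}: fixed summands are the only information about $G$
that an everywhere nonempty subdifferential loses.

\begin{pr}
Let $F,H:\Omega\rightrightarrows X$ be $h$-continuous, and suppose that
$\hp F(z)\cap\hp H(z)\neq\emptyset$ for all but countably many $z$. Then there
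are a continuous $f:\Omega\to X$ and sets $A,B$ such that $G_{F}=f+A$ and
$G_{H}=f+B$. In particular, for all $z\in\Omega$,
\[
\cl\left(F(z)+B+K\right)=\cl\left(H(z)+A+K\right)\quad\text{and}\quad\hp F(z)=\hp H(z).
\]
\end{pr}

\begin{pf}
Order $X\times\R$ by the normal cone $K\times\{0\}$, and put
\[
M(z)=\left(F(z)\times\{0\}\right)\cup\left(H(z)\times\{1\}\right).
\]
This map is $h$-continuous, and its values are dually bounded for that cone. If
$T\in\hp F(z)\cap\hp H(z)$, then $(T,0)\in\hp M(z)$. Fix $z_{0}\in\Omega$.
Theorem \ref{thm_main} gives $G_{M}(z)=(f(z),s(z))+G_{M}(z_{0})$ with $f$ and
$s$ continuous. Projecting onto $\R$, we see that $s=0$. The two levels now give
$G_{F}=f+G_{F}(z_{0})$ and $G_{H}=f+G_{H}(z_{0})$. Both subdifferentials equal
$\hp f$ by the same theorem.
\end{pf}

Example \ref{ex_ball}(c) rules out global rigidity for discontinuous maps, but a
local statement survives.

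\begin{pr}
Suppose that $Z$ is a Banach space and $\hp F(z)\neq\emptyset$ for all
$z\in\Omega$. Then $F$ is rigid in a neighborhood of each point of a dense open
subset of $\Omega$.
\end{pr}

\begin{pf}
The sets
\[
E_{k}=\{z\in\Omega\mid e(G(z'),G(z))\leq k\|z'-z\|,\ \forall z'\in\Omega\cap B(z,1/k)\},\quad k\geq1,
\]
cover $\Omega$. They are also closed in $\Omega$. Indeed, let $z_{j}\in E_{k}$
converge to $z\in\Omega$, and let $z'\in\Omega\cap B(z,1/k)$. For large $j$,
\[
e(G(z'),G(z))\leq k\|z'-z_{j}\|+e(G(z_{j}),G(z)),
\]
and the last term tends to zero because $\hp F(z)\neq\emptyset$. By Baire's
theorem, every open ball in $\Omega$ contains, for some $k$, an open ball
$U\subset E_{k}$ of diameter less than $1/k$. On $U$ the map $F$ is
$h$-Lipschitz, so Theorem \ref{thm_main} applies there.
\end{pf}

We turn to the limiting subdifferential $\partial F$ of \cite{DF2}, defined when
$Z$ is a Banach space. One has $T\in\partial F(z)$ if $T$ is the pointwise limit
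of operators $T_{n}\in\hp F(z_{n})$, where $z_{n}\to z$ and
$e(G(z_{n}),G(z))\to0$. The domain of $\partial F$ thus lies in the closure of
the domain of $\hp F$. In Example \ref{ex_ball}(b) we have $0\in\partial F(t)$
for all $t$, so nonemptiness of $\partial F$ does not imply rigidity in general.
We show that it does for the usual classes of maps.

For convex $\Omega$, the map $F$ is called upper $K$-convex if
\[
(1-\lambda)F(z)+\lambda F(z')\subset F((1-\lambda)z+\lambda z')+K
\]
for all $z,z'\in\Omega$ and $\lambda\in(0,1)$.

\begin{thm}
\label{thm_conv}Suppose that $\Omega$ is convex and $F$ is upper $K$-convex and
$h$-continuous. If the domain of $\hp F$ is dense in $\Omega$, then $F$ is
rigid.
\end{thm}

\begin{pf}
The first step follows the proof of \cite[Proposition 3.5]{DF2}. Let
$T\in\hp F(z)$, $z'\in\Omega$ and $\varepsilon>0$. The graph of $G$ is convex,
so for small $\lambda>0$,
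\begin{align*}
(1-\lambda)G(z)+\lambda G(z')&\subset G(z+\lambda(z'-z))\\
&\subset(1-\lambda)G(z)+\lambda\left(G(z)+T(z'-z)+\varepsilon D_{X}\right).
\end{align*}
Cancel $(1-\lambda)G(z)$ by (\ref{eq_canc}), divide by $\lambda$ and let
$\varepsilon\to0$. This gives
\begin{equation}
e\left(G(z'),G(z)+T(z'-z)\right)=0,\quad\forall z'\in\Omega. \label{eq_glob}
\end{equation}

Fix $z_{0}\in\Omega$, and choose $\eta>0$ such that
$B(z_{0},2\eta)\subset\Omega$ and $h(G(\cdot),G(z_{0}))\leq1$ on this ball. Put
$U=B(z_{0},\eta)$. If $z\in U$, $T\in\hp F(z)$ and $\|w\|\leq\eta$, then Lemma
\ref{lm_orbit}(i) and (\ref{eq_glob}) give
\[
d(-Tw,K)=e(G(z),G(z)+Tw)\leq e(G(z),G(z+w))\leq2.
\]
Replacing $w$ by $-w$, we get $\|Tw\|_{K}\leq2$. By normality, all subgradients
at points of $U$ are bounded in norm by one constant $k$.

Let $z,z'\in U$, $n\geq1$ and $w=(z'-z)/n$. Apply Lemma \ref{lm_chain}, with
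$r=0$, to points of the domain of $\hp F$ approaching $z,z+w,\dots,z+nw$. By
continuity we obtain $\sigma(G(z'),G(z))\leq2k\|z'-z\|/n$. Hence
$\sigma(G(z'),G(z))=0$ for $z,z'\in U$ and, by connectedness, for all
$z,z'\in\Omega$. Lemma \ref{lm_orbit}(iii) finishes the proof.
\end{pf}

For nonconvex maps we derive a transport equation for the distance to the
values. Denote the Clarke subdifferential by $\partial_{C}$. The assumption on
$W$ below is essential smoothness, as studied in \cite{BM}.

\begin{thm}
\label{thm_smooth}Suppose that $Z$ and $X$ are Euclidean spaces and $F$ is
locally $h$-Lipschitz. Put $W(z,x)=d(x,G(z))^{2}$, and assume that
$\partial_{C}W$ is a singleton almost everywhere on $\Omega\times X$. If $S(F)$
is dense in $\Omega$, then $F$ is rigid.
\end{thm}

\begin{pf}
The function $W$ is locally Lipschitz. It suffices to prove rigidity on an open
ball $U\subset\Omega$ on which $F$ is $h$-Lipschitz, say with constant $L$. For
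$z\in U$, $T\in\hp^{\pm}F(z)$, $w\in Z$ and real $t\to0$, Lemma
\ref{lm_orbit}(i) and the triangle inequality through $G(z+tw)$ give
\[
d(\pm tTw,K)=e^{\pm}(G(z),G(z)+tTw)\leq L|t|\|w\|+o(|t|).
\]
Thus $\|Tw\|_{K}\leq L\|w\|$, and these operators are uniformly bounded. Let
$\Sigma$ be the closure in $U\times B(Z,X)$ of the set of all such pairs
$(z,T)$. Since $S(F)$ is dense, the section of $\Sigma$ over each $z\in U$ is
nonempty and compact. The measurable selection theorem provides a bounded Borel
map $z\mapsto T(z)$ with $(z,T(z))\in\Sigma$ for all $z\in U$.

We claim that for all $(z,T)\in\Sigma$ and $x\in X$,
\begin{equation}
\exists(p,q)\in\partial_{C}W(z,x):\quad p+T^{\ast}q=0. \label{eq_cl}
\end{equation}
Since $\partial_{C}W$ is locally bounded and has closed graph, we may assume
$T\in\hp^{\pm}F(z)$. Put $\psi(z')=W(z',x+T(z'-z))$. For the lower
subdifferential,
\[
d(x,G(z))\leq d\left(x+T(z'-z),G(z')\right)+e\left(G(z'),G(z)+T(z'-z)\right),
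\]
so $\psi(z')\geq\psi(z)-o(\|z'-z\|)$. For the upper subdifferential, the same
argument gives $\psi(z')\leq\psi(z)+o(\|z'-z\|)$. In either case
$0\in\partial_{C}\psi(z)$. The chain rule \cite[Theorem 2.3.10]{Cla} says that
$\partial_{C}\psi(z)\subset\{p+T^{\ast}q\mid(p,q)\in\partial_{C}W(z,x)\}$, which
proves (\ref{eq_cl}).

Consequently, outside a Borel null set $N\subset U\times X$, the function $W$ is
differentiable and
\begin{equation}
\nabla_{z}W(z,x)+T(z)^{\ast}\nabla_{x}W(z,x)=0. \label{eq_tr}
\end{equation}
Fix $w\in Z$. By Fubini's theorem, for almost every $z\in U\cap(U-w)$ we have
$(z+tw,x)\notin N$ for almost all $(t,x)\in\lbrack0,1]\times X$. For such a $z$,
put
\[
\gamma(t)=\int_{0}^{t}T(z+sw)w\,ds,\qquad V(t,x)=W(z+tw,x+\gamma(t)).
\]
The function $V$ is locally Lipschitz, and $(t,x)\mapsto(t,x+\gamma(t))$
preserves Lebesgue measure. So (\ref{eq_tr}) gives $\partial V/\partial t=0$
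almost everywhere. Hence $V(1,x)=V(0,x)$ for almost all $x$, and by continuity
for all $x$. Comparing zero sets, we get $G(z+w)=G(z)+\gamma(1)$. By continuity,
$\sigma(G(z+w),G(z))=0$ for every $z\in U\cap(U-w)$, and Lemma
\ref{lm_orbit}(iii) applies.
\end{pf}

\begin{cor}
Suppose that one of the following holds:

(i) $Z$ is a Banach space, $\Omega$ is convex, and $F$ is upper $K$-convex and
$h$-continuous;

(ii) $Z$ and $X$ are Euclidean, and $F(z)=\{g(z,y)\mid y\in Y\}$, where $Y$ is a
compact metric space and $g$, $\nabla_{z}g$ are continuous on $\Omega\times Y$;

(iii) $Z$ and $X$ are Euclidean, $F$ is locally $h$-Lipschitz, and $K$ and the
graph of $F$ are semialgebraic.

If $\partial F(z)\neq\emptyset$ on a dense subset of $\Omega$, then $F$ is
rigid. In any case, each point of a dense open subset of $\Omega$ has a
neighborhood on which either $F$ is rigid or $\partial F$ is identically empty.
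\end{cor}

\begin{pf}
In case (ii), $F$ is locally $h$-Lipschitz and
\[
-W(z,x)=\max_{y\in Y}\left(-d(x-g(z,y),K)^{2}\right).
\]
Since $d(\cdot,K)^{2}$ is of class $C^{1}$, the function $-W$ is lower-$C^{1}$.
Such a function is strictly differentiable almost everywhere
\cite[Theorem 10.31]{RW}. In case (iii), $W$ is semialgebraic, hence of class
$C^{1}$ outside a closed null set. So in both cases $\partial_{C}W$ is a
singleton almost everywhere.

If the domain of $\partial F$ is dense, so is that of $\hp F$, and Theorem
\ref{thm_conv} or Theorem \ref{thm_smooth} gives rigidity. For the last
assertion, apply this to an arbitrary open ball in $\Omega$: the domain of
$\partial F$ is either dense in it or misses a smaller ball.
\end{pf}

Case (ii) includes objectives given by finitely many smooth scenarios,
$F(z)=\{g_{1}(z),\dots,g_{n}(z)\}$, as well as their convex hulls.

\bigskip

Finally, suppose that $\inte K\neq\emptyset$, and let $M\subset\Omega$, $\mu>0$
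and $v\in K\setminus\{0\}$. Following \cite{DF}, a point $\overline{z}\in M$ is
a sharp weak minimum of $F$ on $M$, with parameters $\mu$ and $v$, if
\[
F(\overline{z})\not\subset F(z)-\mu\|z-\overline{z}\|v+\inte K,\quad\forall z\in M.
\]
The necessary condition in \cite[Proposition 3.16]{DF} gives information at the
points where $\hp^{+}F$ is nonempty. If this happens throughout $\Omega$ for an
$h$-continuous map with weakly $K$-compact values, then the set optimization
problem is equivalent to a vector one.

\begin{cor}
Suppose that $\inte K\neq\emptyset$, and that $F$ has weakly $K$-compact values
and satisfies (H1) or (H2). Then there is a continuous $f:\Omega\to X$ with
$\hp^{\pm}f=\hp^{\pm}F$ such that, for all $M$, $\mu$ and $v$, the map $F$ and
the function $f$ have the same sharp weak minima on $M$.
\end{cor}

\begin{pf}
Take $f$ from Theorem \ref{thm_main}. For a nonempty weakly $K$-compact set $C$,
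the set $C+K$ is closed, and $x+C\subset C+\inte K$ holds if and only if
$x\in\inte K$ (see \cite[Proposition 2.6 and the proof of Corollary 3.4]{DF}).
The first fact gives
\[
F(\overline{z})+K=f(\overline{z})-f(z)+F(z)+K.
\]
Put $x=f(\overline{z})-f(z)+\mu\|z-\overline{z}\|v$. Since $K+\inte K=\inte K$,
the inclusion $F(\overline{z})\subset F(z)-\mu\|z-\overline{z}\|v+\inte K$ is
equivalent to $x+F(z)\subset F(z)+\inte K$. By the second fact, this means
$x\in\inte K$, which is the corresponding inclusion for $f$.
\end{pf}

\end{document}
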